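# The Complexity of Planning and Learning for Two-State Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the computational complexity of the restless bandit with independent two-state Markov arms that are observed only when played, known as Feedback MAB or the Gilbert–Elliott channel model. Approximating the optimal average reward to an accuracy given in binary is EXP-complete, so no polynomial-time algorithm exists, unconditionally. When the accuracy and all transition probabilities are at least inverse polynomial, the problem is PSPACE-complete. Both results hold for positively correlated arms. Further, we show that when the parameters are unknown, a polynomial-time policy with regret at most $T^{1-\eta}$ times a polynomial in the problem size exists if and only if BPP = PSPACE.

## 1 Introduction

Consider a controller who plays one of $n$ arms in each round. Every arm moves between a good and a bad state according to its own Markov chain, whether or not it is played. A play reveals the current state of the arm and earns an arm-dependent reward if that state is good. The controller seeks the largest long-run average reward. This is among the simplest and most studied restless bandits in the sense of Whittle (1988). Guha, Munagala and Shi (2010), who call it Feedback MAB, gave a $(2+\epsilon)$-approximation and left its hardness open. We show that the problem is EXP-complete, and that it is PSPACE-complete already at inverse polynomial accuracy and polynomial mixing time.

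Much is known about particular policies. Ahmad et al. (2009) proved that the myopic policy is optimal for identical positively correlated arms, and Liu and Zhao (2010) found the Whittle index in closed form. For unknown parameters, Ortner et al. (2014), Jung and Tewari (2019) and Wang, Huang and Lui (2020) obtained sublinear regret. To compete with the optimal policy, their methods solve an exponentially large planning problem or assume an oracle for it. The usual reference for intractability is the PSPACE-hardness theorem of Papadimitriou and Tsitsiklis (1999).

Our result differs from that theorem in two ways. First, its arms have many states and move differently when played, so a computation can be built into their transitions. It therefore does not cover the present model, in which an arm is described by three numbers and cannot be influenced at all. Second, EXP-hardness proves intractability without any complexity assumption.

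Related hardness results concern deterministic periodic scheduling; see Bar-Noy et al. (2002), Kleinberg and Mishra (2026), Kobayashi, Lin and Swernofsky (2026), and the PSPACE-completeness of pinwheel scheduling by Fotakis et al. (2026). In such models, with polynomial recovery times, a short schedule certifies the average reward to inverse polynomial accuracy. Going beyond NP at that accuracy calls for a use of the random observations.

We borrow several ideas. Costs that force prescribed periods appear in Bar-Noy et al. (2002). Writing a loss as a sum of nonnegative reduced costs is a standard use of duality; see Burnetas, Kanavetas and Katehakis (2018) for constrained bandits. Some of our arms imitate the recharging arms of Kleinberg and Immorlica (2018), with geometric payoffs as in Palma Foster and Tardos (2026), through a potential in the manner of Ng, Harada and Russell (1999). We reduce from a periodic version, cf. Orlin (1981), of the games against nature of Papadimitriou (1985).

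Section 2 states the problem and proves the upper bounds. Section 3 constructs the reduction and ends with the main result, Theorem 8. Section 4.1 treats unknown parameters, and Section 4.2 treats the finite horizon and discounted criteria.

## 2 Model Formulation

Arm $i\in\{1,\dots,n\}$ is a Markov chain that moves from bad to good with probability $\alpha_i$ and from good to bad with probability $\beta_i$. Put
$$\lambda_i=1-\alpha_i-\beta_i,\qquad p_i=\frac{\alpha_i}{\alpha_i+\beta_i}.$$
The chains are independent and start in their stationary laws. A policy plays one arm in each round, on the basis of its past observations and private randomness. It observes the state of that arm and earns $r_i$ if the state is good, and $0$ otherwise.

If arm $i$ was last played $\tau$ rounds ago, it is good with conditional probability
$$p_i(1-\lambda_i^\tau)+\lambda_i^\tau\,\mathbf 1\{\text{it was last seen good}\}.\tag{1}$$
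We take $\tau=\infty$ for an arm that has not been played.

A *$K$-instance* has rational parameters, written in binary, with $r_i\in[0,1]$ and $\alpha_i,\beta_i,\lambda_i\ge1/K$ for all $i$.

### 2.1 The Optimal Value Under Known Parameters

Let $V_H$ be the largest expected total reward in $H$ rounds. A policy may forget its observations and start again, so $V_H$ is superadditive. The optimal average reward is therefore
$$g^*=\lim_{H\to\infty}V_H/H=\sup_H V_H/H.$$
The problem VALUE is as follows. Given $K$, a $K$-instance and a rational $g$, distinguish $g^*\ge g+1/K$ from $g^*\le g$.

The proof of the next lemma is in the appendix.

**Lemma 1.** *For every $K$-instance and every $H$, we have $V_H/H\le g^*\le (V_H+nK)/H$.*

**Proposition 2.** *VALUE is in PSPACE if $K$ is written in unary, and in EXP if $K$ is written in binary.*

**Proof.** By Lemma 1 it suffices to compute $V_H$ for $H=4nK^2$. Depth-first evaluation of the decision tree takes space polynomial in $H$ and the input length. Alternatively, by (1), dynamic programming needs only the round and the last observation and age of each arm. There are at most $H(2H+1)^n$ such states. The values have bit length polynomial in $H$ and the input length, so this takes exponential time when $K$ is binary. ∎

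## 3 Lower Bounds Under Known Parameters

The reduction uses three kinds of arms. *Timers* are almost always bad, and it pays to inspect them at prescribed intervals. Their phases store the memory of a computation. A *coin* with very weak correlation supplies random moves. A *master* is almost always good and very profitable. Each time it turns bad, the computation starts again from a fixed configuration.

### 3.1 Loop Programs

A *loop program* has Boolean variables, all initially $0$, and a list of instructions that is repeated forever. One execution of the list is a *pass*. There are three types of instruction:

- $\mathrm{choose}(x)$: the player, who knows the whole past, assigns a value to $x$.
- $\mathrm{toss}(x)$: $x$ receives a fresh fair random bit.
- $\mathrm{assert}(C)$: the run *fails* if the clause $C$, which has three literals, is false.

A pair consisting of a program and an integer $L$ is a *yes* pair if some strategy never fails, whatever the tosses. It is a *no* pair if every strategy fails within $L$ passes with probability at least $1/2$.

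**Lemma 3.** *Distinguishing yes pairs from no pairs is PSPACE-hard for unary $L$ and EXP-hard for binary $L$.*

This follows from known interactive proofs. The details are in the appendix.

### 3.2 Tracks and Track-Based Schedules

We first translate a program into a scheduling problem on the integers, which we call *slots*. A periodic set $\Phi$ of slots will be *free*.

A *particle* has a starting slot and a gap $d$. For this particle, the *early* and *late successors* of slot $s$ are $s+d$ and $s+d+1$. A *walk* of the particle is an infinite sequence of free slots that begins at its starting slot and moves to a successor at each step.

**Lemma 4.** *From a loop program one can compute in polynomial time a polynomially bounded $N$, an $N$-periodic set $\Phi$, and particles with gaps $2\le d<N$: a register for each variable, and one head. Each particle has an $N$-periodic track in $\Phi$ that contains its starting slot, and the following hold.*

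*(a) The starting slots are distinct and lie in $[1,N]$, and their successors exceed $N$. Every slot of a track has a free successor, and all its free successors lie on that track. A slot with two free successors is called a fork.*

*(b) The slots after $N$ are divided into consecutive intervals, one for each executed instruction, with $N$ slots per pass. In the interval of $\mathrm{choose}(x)$ or $\mathrm{toss}(x)$, the register of $x$ meets one fork, where early means $x=0$ and late means $x=1$. In the interval of an assertion, the forks of the head let it select any one of the three literals. There are no other forks. Two walks share a slot in an interval if and only if the head selects a false literal there.*

*(c) The slot just before the early successor of a fork is not free, unless the fork belongs to a toss. In that case this slot is free and lies on no track.*

**Proof.** Let the variables be $x_1,\dots,x_m$. We may assume that $m$ is odd. Put $W=301m$. For $z\equiv j\pmod 2$ and $|z|\le150$, say that the slot $(301j+z)/2$ has *column* $j$ and *height* $z$. These coordinates are unique, and consecutive slots within a column differ in height by $2$.

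The head has gap $150$, so it moves from $(j,z)$ to $(j+1,z\pm1)$. Each register has gap $(301W-1)/2$, so it moves from $(j,z)$ to $(j+W,z\pm1)$. The register of $x_i$ visits the columns $j\equiv301i-150\pmod W$.

Starting at column $0$, give each instruction ten consecutive *sweeps* of $W$ columns, and extend periodically in both directions. Thus $N$ is $1505W$ times the number of instructions. Write $\bar j\in\{0,1\}$ for the parity of $j$.

*Registers.* In each of its columns, the track of a register consists of the heights $\pm h$. Negative height represents $0$ and positive height represents $1$. Ordinarily $h=4+\bar j$.

During an instruction $\mathrm{choose}(x)$ or $\mathrm{toss}(x)$, the register of $x$ has ten visits. Beginning with the first visit in an even column, let $h$ take the values
$$4,3,2,1,0,1,2,3,4.$$
For a toss, also add a *spare* slot at height $-3$ in the column of the visit that follows $h=0$.

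*Head.* Ordinarily the track of the head is the single height $100+\bar j$. During an assertion it is the union of three lanes, all beginning at height $100$. For ten steps, lane 1 descends while lanes 2 and 3 ascend together. For the next ten steps, lanes 1 and 2 descend while lane 3 ascends. The lanes then stay at $80+\bar j$, $100+\bar j$ and $120+\bar j$, except for the following three excursions.

For $k=1,2,3$, let $j^*$ be the column of sweep $k+1$ that is visited by the register of the $k$th literal. Let $z^*$ be the height of that register at which the literal is false. In this sweep, lane $k$ has height
$$\min\{60+20k+\bar j,\ z^*+|j-j^*|\},$$
and the other two lanes keep their offsets from it. This changes only columns within distance $126$ of $j^*$. They lie in the same sweep, and no register visits any of them except $j^*$.

In the first twenty steps of sweep 5, the lanes merge by reversing their opening moves.

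*Free and starting slots.* Let $\Phi$ consist of the tracks and the spare slots. The head starts at $(-1,101)$. Each register starts at negative height in its last column before column $0$. Finally, shift the numbering of the slots so that the head starts at slot $N$.

*Verification.* All free slots have $|z|\le121$. In a column visited by a register, the head has height at least $79$, except in the columns $j^*$. In such a column, lane $k$ coincides with one of the two register heights, and all distinct free heights differ by at least $8$.

Hence two free slots are consecutive in only three situations: just after a track splits, just before it merges, or when one of them is a spare slot. The two successors of a slot are consecutive. Among the pairs just listed, only a pair following a split is the successor pair of a track slot, namely of the splitting slot itself. Every track slot has a successor on its own track by construction. This proves (a) and identifies the forks.

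The early successors of forks have heights $-1$, $99$ and $109$. The heights $-3$, $97$ and $107$ in the respective columns are not free, except for the spare slots. This proves (c).

A register keeps its sign between visits to height $0$, and the head keeps its lane until the lanes merge. Different tracks meet only at the points $(j^*,z^*)$. This proves (b). ∎

A *toss slot* is a slot after $N$ that is the early successor of the fork of a toss.

### 3.3 The Bandit Instance

Fix a program and an integer $L$. Let $Q=C_0N(L+1)$, where $C_0$ is a sufficiently large absolute integer constant. All constants implicit in $O(\cdot)$ are absolute. Put
$$q=1-1/Q,\quad \gamma=q^2,\quad R=Q/2,\quad \delta=Q^{-6},\quad\kappa=Q^{-8},\quad\varepsilon=Q^{-70}.$$
Note that $1-\gamma\ge1/Q$, $\gamma^{N+1}\ge1/2$ and $\gamma^Q\ge1/8$. We rescale the rewards to $[0,1]$ only at the end.

> **THE INSTANCE**
>
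> **Master.** $\alpha=1/Q$, $\beta=\varepsilon$, reward $R$.
>
> **Coin.** $p=1/2$, $\lambda=\kappa$, reward $2$.
>
> **Timers $i=1,\dots,N$.** $p=\varepsilon$, $\lambda=\lambda_i$, reward $c_i(1-\lambda_i)/\varepsilon$, with $c_i,\lambda_i$ given by Lemma 5.
>
> - If $i\notin\Phi$, timer $i$ is a *wall*, and its only admissible gap is $N$.
> - If a particle with gap $d$ starts at slot $i$, timer $i$ represents that particle, and its admissible gaps are $d$ and $d+1$.
> - Every other timer is a *filler*.

**Lemma 5.** *In time polynomial in $N$ and $\log Q$ one can compute rationals $\lambda_i,c_i,A_i$ with the following properties, where $A_{N+1}=0$.*

*(i) $1\le c_i\le1+Q^{-3}$, $\ Q^{-6}\le\lambda_i\le1-Q^{-3}$, $\ A_i\le Q^{-3}$, and $A_i-A_{i+1}\ge Q^{-4}/2$.*

*(ii) For a filler, $c_i=1+A_i$ and $\lambda_i=1-Q^{-3}$.*

*(iii) For a wall or a particle, the reduced cost*
$$\phi_i(\tau)=A_i-(c_i-1)-\gamma^\tau(A_i-c_i\lambda_i^{2\tau}),\qquad\tau\in\{1,2,\dots,\infty\},$$
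*is zero at the admissible gaps and at least $\delta$ elsewhere.*

**Proof.** Let $a_i=(N+1-i)Q^{-4}$. For a filler take $A_i=a_i$. For a wall put $d=N$ and $k=2d-1$. For a particle with gap $d$ put $k=2d$.

The polynomial
$$B(\lambda)=\lambda^k\,\frac{1-\gamma\lambda^2}{1-\gamma}$$
has $B(0)=0$, $B(1)=1$ and Lipschitz constant $O(Q^2)$ on $[0,1]$. Bisection finds $\lambda=\lambda_i$ such that $B=B(\lambda)$ is within $Q^{-4}/8$ of $a_i$. From $\lambda^k\le B\le Q\lambda$ we get $\lambda\ge Q^{-6}$ and $1-\lambda\ge1/(4N)$. Define
$$c_i=\frac1{1-B+\gamma^d(B-\lambda^{2d})},\qquad A_i=c_iB.$$
Since $0\le\lambda^{2d}\le B$, we have $1\le c_i\le1/(1-B)$. Thus $|A_i-a_i|\le Q^{-4}/4$, and (i) follows.

The choice of $c_i$ gives $\phi_i(d)=0$. Direct calculation gives
$$\phi_i(\tau+1)-\phi_i(\tau)=\gamma^\tau A_i(1-\gamma)(1-\lambda^{2\tau-k}).$$
This increment has the sign of $2\tau-k$, so the minimizers of $\phi_i$ are exactly the admissible gaps. The nonzero increments adjacent to them have absolute value at least $\gamma^{N+1}A_i(1-\gamma)(1-\lambda)\ge\delta$. ∎

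Define the *nominal reward* of timer $i$, when played at age $\tau$, to be $c_i(1-\lambda_i^\tau)$. For the master and the coin, the nominal reward is the actual reward. All nominal rewards lie in $[0,R]$.

To compare the two rewards, let $\Psi_i(t)=c_i\lambda_i^\tau/\varepsilon$ if timer $i$ has age $\tau$ in round $t$ and was last seen good. Otherwise let $\Psi_i(t)=0$. If the timer is not played, then $\Psi_i(t+1)=\lambda_i\Psi_i(t)$. If it is played, its actual reward plus $\Psi_i(t+1)$ equals $c_i/\varepsilon$ in the good state and $0$ in the bad state. By (1), the conditional mean of this sum is the nominal reward plus $\Psi_i(t)$. Summing over $H$ rounds gives, for every policy,
$$E[\text{actual total}]\le E[\text{nominal total}]-\sum_iE\Psi_i(H+1).\tag{2}$$
Equality holds if a timer that is seen good is always played again in the next round.

### 3.4 Loss of an Episode

An *episode* is the following auxiliary problem. At time $0$ the master is bad, no timer has been played, and the coin is in an arbitrary known state. In each round the master turns good with probability $1/Q$, and it then stays good. Timers pay their nominal rewards and reveal nothing. A play of the master is called a *probe*, and the episode ends at the first successful probe. Each round costs $R$ minus the reward earned.

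We describe a strategy by the actions that it takes when all probes fail. These depend only on coin observations and private randomness. Let $w_t=q^u$, where $u$ is the last probe time not exceeding $t$, or $u=0$ if there is none. This is the probability that no probe has succeeded by round $t$.

Define the *excess* $e_t$ of round $t$ as follows.

- For a probe, $e_t=0$.
- For a timer, $e_t$ is its nominal reward minus $1$.
- For the coin, $e_t=\sigma\kappa^\tau$, where $\sigma=\pm1$ is its last known state ($+1$ for good) and $\tau$ is the age of that information.

By (1), the expected cost of the episode is $E\Lambda$, where
$$\Lambda=\sum_{t\ge1}w_t\bigl(R-\mathbf 1\{t\text{ is not a probe}\}-e_t\bigr).\tag{3}$$
Always $e_t\le Q^{-3}$. Let $U$ be the solution of $U=R-1+\gamma(R+U)$, and put
$$\Lambda_0=U-\sum_{i=1}^N\gamma^{i-1}A_i-\frac{\kappa^2}{2}\sum_{\text{toss slots }s}\gamma^{s-1}.$$
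Then $0<\Lambda_0\le U\le Q^2$. The toss slots are periodic, so $\Lambda_0$ is a rational number computable in time polynomial in $N$ and $\log Q$.

**Proposition 6.** *For a yes pair there is a strategy that probes exactly in the even rounds, ignores the initial state of the coin, and has $E\Lambda\le\Lambda_0+Q^{-22}$. For a no pair every strategy has $E\Lambda\ge\Lambda_0+Q^{-17}$.*

**Proof.**

*Step 1: the probes.* Call the sum (3) without the terms $e_t$ the *base loss*. Put
$$F(j)=(j-1)(R-1)+q^j(R+U).$$
This function is convex, $F(2)=U$, and
$$F(1)-F(2)=\frac1{2(1+q)}\ge\frac15,\qquad F(3)-F(2)=\frac{q^2-1/2}{1+q}\ge\frac15 .$$
A sequence with finitely many probes has infinite base loss. For any other sequence, iterating $F(j)\ge U$ over the gaps between probes shows that the base loss is at least $U$. It equals $U$ if all gaps are $2$, and it is at least $U+1/5$ if the first gap is not $2$.

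Suppose that a strategy first departs from probing exactly in the even rounds at $t_0\in\{2s+1,2s+2\}$. Its base loss $b$ after round $2s$ is at least $\gamma^s(U+1/5)$. Its weighted excess from $t_0$ on is at most $Q^{-3}b$.

Change the strategy so that, from $t_0$ on, it probes in even rounds and plays the coin in odd rounds. The base loss after $2s$ becomes $\gamma^sU$, and the weighted excess from $t_0$ on is at least $-\gamma^s\kappa Q$. Since
$$(1-Q^{-3})(U+1/5)>U+\kappa Q,$$
the change does not increase $\Lambda$ on any path.

We may therefore assume that the probes occupy exactly the even rounds. Identify slot $s$ with round $2s-1$, and index the excesses by slots. Then
$$\Lambda=U-\sum_{s\ge1}\gamma^{s-1}e_s.$$

*Step 2: the timers.* Call the actions *legal up to $s$* if there are walks of the particles, no two sharing a slot up to $s$, for which the actions up to $s$ follow these rules:

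- Slot $i\le N$ is given to timer $i$.
- A later slot outside $\Phi$ is given to the wall congruent to it modulo $N$.
- A later free slot is given to the particle that visits it, or to the coin if there is none.

Let $D\le\infty$ be the first $s$ at which legality fails.

Suppose that a wall or particle $i$ is played in slots $s_1<s_2<\cdots$, where a last play is followed by the gap $\infty$. Telescoping the definition of $\phi_i$ gives
$$\sum_j\gamma^{s_j-1}e_{s_j}=\gamma^{s_1-1}A_i-\sum_j\gamma^{s_j-1}\phi_i(s_{j+1}-s_j).\tag{4}$$
The first play of a filler also contributes $\gamma^{s_1-1}A_i$. A repeated play of a filler in a slot $s\le Q^2$ has nominal reward at most $4/Q$, so its excess is at most $-1/2$. Repeated filler plays after slot $Q^2$ contribute at most $e^{-Q}$ in total.

Let $f(i)\le\infty$ be the first slot of timer $i$. Summation by parts gives
$$\sum_i\gamma^{f(i)-1}A_i=\sum_{j=1}^N(A_j-A_{j+1})\sum_{i\le j}\gamma^{f(i)-1}.$$
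The choice $f(i)=i$ maximizes every inner sum. Any other choice reduces some inner sum by at least $\gamma^N(1-\gamma)$, and hence reduces the total by at least $\delta$.

Now suppose that $f(i)=i$ for all $i$, that no filler is repeated up to slot $s$, and that every play of a wall or particle up to $s$ is followed by an admissible gap. The walls then occupy all slots outside $\Phi$ up to $s+N$. So each particle stays in $\Phi$ through its first play after $s$, and by Lemma 4(a) these plays extend to a walk. The actions are therefore legal up to $s$.

Thus a finite $D$ entails one of the three losses just described, with a weight of at least $\gamma^{D-1}$ if $D\le Q^2$. On every path,
$$\sum_{\text{timer plays}}\gamma^{s-1}e_s\le\sum_i\gamma^{i-1}A_i-\delta\gamma^{D-1}+2e^{-Q}.\tag{5}$$
If $D=\infty$, the left side equals $\sum_i\gamma^{i-1}A_i$.

*Step 3: the coin.* Let $\sigma_s=\pm1$ be the state of the coin in slot $s$. A coin play in a slot $s<D$ has excess $\kappa^2\sigma_{s-1}$ if the coin was also played in slot $s-1$. Otherwise its excess has absolute value at most $\kappa^3$. Coin plays from slot $D$ on contribute at most $\kappa Q\gamma^{D-1}$.

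Let $I_s$ be the indicator that $D\ge s$, the coin is played in slot $s-1$, and playing it in slot $s$ would be legal. This indicator is determined before $\sigma_{s-1}$ is observed. Hence $|E[I_s\sigma_{s-1}]|\le\kappa^2$.

Suppose that $s<D$ is not a toss slot and that the coin is played in slot $s-1$. Then $s-1$ is free, so by Lemma 4(c), $s$ is not the early successor of a fork. The earlier actions therefore determine the only legal action at $s$. Consequently, for every such slot $s<D$, the coin is played in both $s-1$ and $s$ exactly when $I_s=1$.

At a toss slot $s<D$, the coin has just been played in the spare slot, and $I_s=1$. The coin is played again if and only if the register goes late. Say that the strategy *obeys* if the register goes late exactly when $\sigma_{s-1}=+1$. Let $Y_s$ be the indicator of disobedience. Checking the four cases gives
$$\sigma_{s-1}\mathbf 1\{\text{late}\}=\tfrac12+\tfrac12\sigma_{s-1}-Y_s .$$

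Put $M=\sum_s\gamma^{s-1}h_sI_s\sigma_{s-1}$, where $h_s=1/2$ at toss slots and $h_s=1$ elsewhere. Then $|EM|\le\kappa^2Q$. Since $I_s=0$ for $s>D$,
$$\sum_{\text{coin plays}}\gamma^{s-1}e_s\le\kappa^2\Bigl(M+\frac12\sum_{\text{toss }s}\gamma^{s-1}-\sum_{\text{toss }s<D}\gamma^{s-1}Y_s\Bigr)+\kappa^3Q+2\kappa Q\gamma^{D-1}.\tag{6}$$
If $D=\infty$, the left side is within $\kappa^3Q$ of the first term on the right.

*Step 4: the two cases.* For a yes pair, follow a strategy that never fails, obey every toss, and let the head select true literals. By Lemma 4(b), $D=\infty$. The equality statements after (5) and (6) give $E\Lambda\le\Lambda_0+Q^{-22}$.

For an arbitrary strategy, (5), (6) and $2\kappa Q\le\delta/2$ give
$$E\Lambda\ge\Lambda_0-Q^{-22}+E\Bigl[\frac\delta2\gamma^{D-1}+\kappa^2\sum_{\text{toss }s<D}\gamma^{s-1}Y_s\Bigr].\tag{7}$$
If the actions are legal and obedient up to slot $Q$, they describe a run that survives $L$ passes. The tosses of this run are the coin states in the spare slots, and each choice depends only on earlier coin states and private randomness.

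For a no pair, this event would have probability at most $1/2$ if $\sigma_1,\dots,\sigma_Q$ were independent fair signs. Their true law is within $Q\kappa$ of that law in total variation. So with probability at least $1/3$, the bracket in (7) is at least $\kappa^2\gamma^Q\ge\kappa^2/8$. Finally, $\kappa^2/24-Q^{-22}\ge Q^{-17}$. ∎

### 3.5 Lower Bound for the Average Reward Problem

We now return to the actual instance, in which episodes begin at rate about $\varepsilon$.

**Proposition 7.** *For a yes pair,*
$$g^*\ge R-\varepsilon\bigl(R+\Lambda_0+O(Q^{-19})\bigr).$$
*For a no pair,*
$$g^*\le R-\varepsilon\bigl(R+\Lambda_0+Q^{-17}-O(Q^{-19})\bigr).$$

**Proof.** Put $H=Q^{24}$. The *nominal loss* of a round is $R$ minus its nominal reward.

*Yes pair.* Use the following policy for $H$ rounds. Play the master until it is first seen bad, say in round $t$. Then follow the strategy of Proposition 6 until a probe succeeds, and play the master afterwards. There is one exception. If a timer is seen good, abandon the episode, play that timer until it is seen bad, and play the master afterwards. This policy gives equality in (2).

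We have $P(t=1)\le\varepsilon Q$ and $P(t=j)\le\varepsilon$ for $j>1$. Given $t$, the run can be coupled with an episode until the master turns bad again or a timer is seen good. One of these occurs within the horizon with probability at most $2\varepsilon H$. The expected total nominal loss is therefore at most
$$\varepsilon(H+Q)\bigl(R+\Lambda_0+Q^{-22}+2\varepsilon RH^2\bigr).$$

It remains to bound the last term of (2). Let $b_j$ be the probability that the policy, continued indefinitely, sees a good timer $j$ rounds after $t$. By stationarity, $b_j$ does not depend on $t$.

Each probe succeeds with probability at least $1/Q$, so the episode has at most $Q$ timer plays in expectation. Each finds a good state with probability at most $\varepsilon$. A good state lasts at most $2Q^3$ rounds in expectation. Thus $\sum_jb_j\le2\varepsilon Q^4$.

The final potential is at most $2/\varepsilon$, and it vanishes unless a timer is seen good in round $H$. Its expectation is therefore at most
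$$\frac2\varepsilon\cdot\varepsilon Q\sum_jb_j\le4\varepsilon Q^5 .$$
The first claim now follows from $g^*\ge V_H/H$.

*No pair.* Fix any policy. Let $\mathcal F_t$ be generated by its random seed and the states of all arms up to round $t$. Let $\ell_t$ be the conditional expectation of the nominal loss in round $t$, given $\mathcal F_{t-1}$. The master is good with conditional probability at most $1-\varepsilon$, and all other nominal rewards are at most $2$. Hence $\ell_t\ge\varepsilon R$ always.

For $t>H$, let $\mathcal E_t$ be the event that the master is good in rounds $t-H,\dots,t-1$ and bad in round $t$. Then
$$P(\mathcal E_t)\ge\varepsilon(1-\varepsilon Q-\varepsilon H).$$
On $\mathcal E_t$, assign to $t$ the rounds of $(t,t+H]$ up to and including the first successful probe in that window, or all of them if there is none. No round is assigned twice. Whether round $u$ is assigned to $t$ is determined by $\mathcal F_{u-1}$.

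Condition on $\mathcal F_t$ in $\mathcal E_t$. The future timer states are independent of the master and the coin, so they may be treated as private randomness. The policy then defines an episode strategy for $H$ rounds. There are three differences from the episode problem:

- Timer plays before round $t+1$ can only lower later nominal rewards.
- The master recovers and turns bad again within the window with probability at most $\varepsilon H$. This changes the expected loss by at most $\varepsilon RH^2$.
- The window is finite. Extending the strategy by probing in every later round adds at most $R\sum_{u>H}q^u\le e^{-Q}$ to (3).

By Proposition 6, the conditional expectation of the sum of $\ell_u-\varepsilon R$ over the rounds assigned to $t$ is at least
$$\Lambda_0+Q^{-17}-\varepsilon RH^2-e^{-Q}-\varepsilon RH=\Lambda_0+Q^{-17}-O(Q^{-19}).$$
In all other rounds $\ell_u-\varepsilon R\ge0$. Sum over $t$, divide by the horizon, and let the horizon tend to infinity. The bound is uniform over policies, and (2) gives the second claim. ∎

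We can now state and prove the main theorem.

**Theorem 8.** *VALUE is PSPACE-complete if $K$ is written in unary, and EXP-complete if $K$ is written in binary.*

**Proof.** Membership is Proposition 2. For hardness, construct the instance of Section 3.3 and set
$$g=R-\varepsilon\bigl(R+\Lambda_0+\tfrac23Q^{-17}\bigr).$$
By Proposition 7, a no pair gives $g^*\le g$, and a yes pair gives $g^*\ge g+Q^{-87}/3$.

Divide $g$ and all rewards by $Q^{71}$, and put $K=Q^{160}$. By Lemma 5 the result is a $K$-instance, and the gap exceeds $1/K$. The instance is computed in time polynomial in the program length and $\log L$, while $K$ is polynomial in the program length and $L$. Lemma 3 completes the proof. ∎

**Remark 1.** By the time hierarchy theorem, there is a $c>0$ such that every deterministic algorithm for the binary version takes time at least $2^{m^c}$ for infinitely many input lengths $m$. Since $g^*\le1$, the unary version rules out a fully polynomial approximation scheme unless P = PSPACE. The gap shrinks with the instance, so the theorem does not give hardness of approximation within a fixed constant factor.

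## 4 Applications

### 4.1 Regret Under Unknown Parameters

A *learner* is a randomized policy that is given $n$, $K$ and a horizon $T$, and observes the state and reward of each arm it plays. Its regret is
$$\mathcal R_T=Tg^*-E[\text{total reward}]\ge0.$$
By Lemma 1, using $V_T$ as the benchmark would change this by at most $nK$. A learner is *efficient* if its running time is polynomial in $n$, $K$, $T$ and the bit length of the instance.

**Theorem 9.** *The following are equivalent.*

*(i) For some $\eta>0$, an efficient learner has $\mathcal R_T\le\mathrm{poly}(n,K)\,T^{1-\eta}$ on all $K$-instances and for all $T$.*

*(ii) BPP = PSPACE.*

*Moreover, (i) implies (ii) even if the learner is told the parameters.*

**Proof.** Assume (i), and take an instance of VALUE with unary $K$. For a polynomially large $T$, the expected average reward of the learner lies in $[g^*-1/(8K),\,g^*]$. Simulate $O(K^2)$ independent runs to estimate this expectation within $1/(8K)$, with probability at least $2/3$. This solves VALUE, and Theorem 8 gives (ii).

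Assume (ii), and put $M=\lceil T^{4/5}\rceil$ and $H=\lceil T^{1/5}\rceil$. Play each arm for $M+1$ consecutive rounds. Covariances decay geometrically at rate $\lambda_i\le1-2/K$, so the empirical frequency of each transition has variance $O(K/M)$.

Both states have stationary probability at least $1/K$. The ratio estimates of $(\alpha_i,\beta_i)$ therefore have expected error $O(\xi)$, where $\xi=K^{3/2}M^{-1/2}$. This remains true after projection onto the triangle allowed in a $K$-instance. The reward $r_i$ is observed except with probability $O(\xi)$.

In each subsequent block of $H$ rounds, run afresh an optimal $H$-round policy for the estimated instance. Its actions are computable in polynomial space, as in Proposition 2. By (ii), each action can be computed in randomized polynomial time with error probability at most $T^{-2}$.

The true and estimated stationary laws of a block are at expected total variation distance $O(n(H+K)\xi)$. Given the exploration data, the states $t$ rounds after exploration are within $n(1-2/K)^t$ of stationarity, which costs $O(nKH)$ in total. By Lemma 1,
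$$\mathcal R_T=O\Bigl(nM+nKH+\frac{TnK}{H}+Tn(H+K)\xi\Bigr)\le\mathrm{poly}(n,K)\,T^{4/5}.\qquad∎$$

### 4.2 Finite Horizon and Discounted Rewards

By Lemma 1, $V_H/H$ is within $1/(8K)$ of $g^*$ for $H=8nK^2$. Both lower bounds of Theorem 8 therefore hold for approximating finite horizon values, with the horizon written in the same way as $K$.

Next, let $V^\zeta$ be the optimal value under the discount factor $\zeta$. The expected reward in the first $t$ rounds is at most $tg^*$, so summation by parts gives $(1-\zeta)V^\zeta\le g^*$. Repeating an optimal $H$-round policy gives $(1-\zeta)V^\zeta\ge\zeta^HV_H/H$. For $1-\zeta=1/(8KH)$, the normalized value $(1-\zeta)V^\zeta$ is thus within $1/(4K)$ of $g^*$. Both lower bounds also hold for discounted rewards, when $1/(1-\zeta)$ is part of the input and is written in the same way as $K$.

## 5 Conclusions

Two uncontrolled states per arm suffice to make the restless bandit problem EXP-complete, and PSPACE-complete at inverse polynomial accuracy. For this model, efficient learning with polynomially bounded regret of order $T^{1-\eta}$ against the optimal policy is equivalent to BPP = PSPACE. Our construction uses arms with very different rewards, and we have not optimized its exponents. Whether the same lower bounds hold when all arms have equal rewards is left open.

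## Appendix

**Proof of Lemma 1.** The first inequality follows from superadditivity.

For the second, let $V_H(\omega)$ be the optimal value when the initial states are independent and arm $i$ is good with probability $\omega_i$. In the stationary system, run an optimal policy for $\omega$ on simulated observations. Maintain the simulated beliefs $\omega_i(t)$ and the true beliefs $\omega_i'(t)$. When arm $i$ is played, generate the simulated observation from the true one by a maximal coupling of the two Bernoulli laws. The simulated observations then have the law of the system started from $\omega$.

Whether or not arm $i$ is played, the conditional mean of $|\omega_i(t+1)-\omega_i'(t+1)|$ is $\lambda_i|\omega_i(t)-\omega_i'(t)|$. The expected rewards in round $t$ therefore differ by at most $\sum_i\lambda_i^{t-1}$. It follows that $V_H(\omega)\le V_H+nK$.

Given any history, the arm states are conditionally independent. Hence $V_{jH}\le j(V_H+nK)$. Divide by $jH$ and let $j\to\infty$. ∎

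**Proof of Lemma 3.** Consider a public-coin verifier that uses polynomial space, reads each bit from the prover once, and always halts within $L$ steps. Suppose that it has perfect completeness and soundness error at most $1/2$.

One step of the verifier is computed by a polynomial-size circuit with gates of fan-in two. The inputs are the current configuration, one prover bit and one random bit. Encode the initial configuration by zeros, let halting configurations stay fixed, and include a bit that indicates rejection.

The program has a variable for each input and each gate. One pass does the following:

1. Choose the prover bit and toss the random bit.
2. Choose all gate values, and assert that each is correct.
3. Choose the new configuration, and assert that it equals the values of the output gates.
4. Assert that the rejection bit is $0$.

These conditions are conjunctions of three-literal clauses, with repeated literals where needed. Inputs in the language give yes pairs, and other inputs give no pairs.

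Every language in PSPACE has a public-coin interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$ (Lund et al., 1992; Shamir, 1992). This proves the unary case.

For EXP we need such a verifier with polynomial space and $L=2^{\mathrm{poly}}$. The layer-by-layer method of Goldwasser, Kalai and Rothblum (2015) provides one, and we recall the argument.

Represent the computation by a fixed local rule $\Gamma$ acting for $2^k$ steps on a cyclic tape of $2^k$ cells, where $k$ is polynomial in the input length. Acceptance means that cell $0$ finally holds a specified symbol. Work over a field $\mathbb F$ of characteristic two with $2^{2k+10}\le|\mathbb F|\le2^{O(k)}$.

Let $f_t(u,a)$ be the multilinear extension, in $u\in\mathbb F^k$, of the indicator that cell $u$ holds symbol $a$ at time $t$. Let $\mathrm{eq}$ and $\mathrm{next}$ be the multilinear extensions of equality and of the cyclic successor relation. Both can be evaluated in polynomial time, the second by summing over the length of the carry. Then
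$$f_t(u,a)=\sum_{v_1,v_2,v_3\in\{0,1\}^k}\mathrm{eq}(u,v_2)\,\mathrm{next}(v_1,v_2)\,\mathrm{next}(v_2,v_3)\sum_{\Gamma(a_1,a_2,a_3)=a}\ \prod_{j=1}^3f_{t-1}(v_j,a_j).$$

The verifier holds a point $u$ and a claimed vector $(f_t(u,a))_a$, beginning with the claim of acceptance. It applies sum-check to this identity for all $a$, using common challenges. There are $3k$ variables, each of degree at most $4$.

The last check requires $f_{t-1}$ at three points. The prover supplies the restrictions of the polynomials $f_{t-1}(\cdot,a)$ to a quadratic curve through those points. These restrictions have degree at most $2k$. The verifier makes the check and takes their values at a random point of the curve as its new claim.

An honest prover preserves a true claim. A false claim becomes a true one without rejection with probability at most $14k/|\mathbb F|$. At $t=0$ the verifier checks the claim directly, since only polynomially many cells are not blank. The total error is at most $14k\,2^k/|\mathbb F|\le1/2$. Only one layer is stored at a time, so the space is polynomial and the time is $2^k\mathrm{poly}(k)$. ∎
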